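# THE CONES OF THE HIGH ORDER MAXIMAL PRINCIPLE AND THEIR REALIZATION BY POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krener's high order maximal principle (HMP) attaches to each instant of a smooth trajectory a closed convex cone of output directions, on which the Lagrange multiplier must be nonpositive. We ask which families of cones arise in this way. Among families of cones with nonempty interior, they are exactly the lower semicontinuous ones. Every such family in $\mathbb R^d$ comes from a polynomial system with real coefficients and a scalar control. It also comes from the variations of order three of a polynomial system with $14d+59$ controls ranging over a cube. Consequently a normal extremal of a polynomial system can satisfy the strict generalized Legendre–Clebsch condition everywhere, and the HMP on precisely a prescribed closed set of times. Moreover, for 101 controls in a cube, the coefficients which pass the test of order three form a convex cone having every compact convex plane set as a section.

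**1. Introduction.** We begin with a finite dimensional model. Let $y$ be a polynomial map, one component of which is to be minimized over a semialgebraic set $\mathcal A$ while the others are held fixed. To test a point, one collects the tangent directions to $\mathcal A$ there, maps them by $\partial y/\partial x$, and looks for a multiplier $\nu$ which is nonpositive on the resulting cone. By the Tarski–Seidenberg theorem this cone is semialgebraic. Hence the test can be expressed by finitely many polynomial inequalities, however many derivatives were needed to find the directions. If the data depend polynomially on a parameter $t$, then the values of $t$ at which a given $\nu$ passes make up finitely many points and intervals.

The HMP of Krener [15] carries this procedure over to optimal control. The directions are the first nonvanishing derivatives of control variations made near a time $t$, and they generate a cone $K(t)$. The part of $K(t)$ which is linear or quadratic in the control variation gives the classical conditions for singular extremals, among them the generalized Legendre–Clebsch condition (GLC). These resemble the model above. However, a variation may have any finite number of pieces, so the model says nothing about $K(t)$ as a whole. At the end of [15], Krener asks whether the cubic and higher conditions can be made systematic. This suggests a prior question: *which families of cones $K(t)$ can the HMP produce?*

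There is one evident restriction. In order to add variations, Krener requires their lower derivatives to vanish throughout an interval of time. A variation available at one instant is therefore available nearby, and $K(t)$ is lower semicontinuous. We show that, for cones with nonempty interior, there is no other restriction, even if the system is polynomial. With a vector control ranging over a cube, variations of order three are enough.

Much is known about particular conditions beyond the quadratic ones. We refer to Knobloch [14], to Beauchard and Marbach [3], [4], and to the survey [17]. Closest to our subject is the condition of Legendre type found by Dmitruk [7] and studied by Dmitruk and Milyutin [8], which involves the second variation, the third variation and the control set. Corollary 6.3 concerns this condition. When the controls are unrestricted, the brackets of length at most three have a simple description in terms of a semidefinite matrix; see Agrachev [1, § 6.2].

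Several examples of irregular behavior are also known. Łojasiewicz and Sussmann [16] found accessible sets which are not subanalytic. Kawski showed that variations with a bounded number of switchings can miss accessible directions [11], and that deciding local controllability is NP-hard [12]; see also his survey [13]. Bianchini and Kawski [5] showed that variations available only at one instant need not be summable. These results exhibit individual phenomena. We know of no earlier determination of the cones which occur, either at a single time or as functions of time.

The proof borrows several devices. An infinite table is stored in the digits of one real number, as in Siegelmann and Sontag [19] and Bournez and Pouly [6]. False readings of the table are neutralized by a large multiple of a square, in the manner of Putnam [18]. Discrete steps are imitated by piecewise constant velocities, as in Asarin, Maler and Pnueli [2]. The main work is to show that no other trajectory, however inaccurately it performs these steps, gains a new direction. For this we construct a storage function in the sense of Willems [20].

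The main theorem is stated in § 2. In § 3 we generate the cones by products of matrices, and in § 4 we turn these products into trajectories. Scalar controls are the subject of § 5 and vector controls of § 6.

**2. The cones of the high order maximal principle.** Consider a $C^\infty$ system

$$\dot x=f(x,u),\qquad u\in\Omega, \tag{2.1}$$

in which time is one of the state variables, together with a $C^\infty$ output $y(x)\in\mathbb R^d$. The reference control $u^0(t)$ and trajectory $x(t)$ are assumed smooth on a neighborhood of $[0,1]$.

We recall the definitions of [15]. A *control variation* is a composition

$$\alpha(s)x=\gamma^0(q_2(s))\gamma^k(p_k(s))\cdots\gamma^1(p_1(s))\gamma^0(q_1(s))x. \tag{2.2}$$

Here $\gamma^i$ is the flow of an admissible control $u^i(t)$ which is smooth near the time in question. The $p_i$ and $q_i$ are polynomials vanishing at $0$, and $p_i(s)\ge0$ for small $s\ge 0$. The variation is of *order $h$* at $x(t)$ if

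$$\frac{d^j}{ds^j}\alpha(0)x(t')=0,\qquad j=1,\dots,h-1, \tag{2.3}$$

for all $t'$ in a neighborhood of $t$. Its effect on the terminal output is then the vector

$$\frac{d^h}{ds^h}\,y\big(\gamma^0(1-t)\alpha(s)x(t)\big)\Big|_{s=0}. \tag{2.4}$$

A set of vectors is said to *generate* the smallest closed convex cone containing it. Let $K(t)$ be the cone generated by (2.4), for all variations of all orders at $x(t)$. In this notation the high order inequality [15, (2.9)] says that the row vector $\nu$ of multipliers satisfies

$$\nu\tau\le0\qquad\text{for all }\tau\in K(t). \tag{2.5}$$

A family of cones $C(t)$ is *lower semicontinuous* if, for every $t$ and every $\tau\in C(t)$, the distance from $\tau$ to $C(t')$ tends to zero as $t'\to t$.

We shall pay particular attention to the systems

$$\dot\xi=u,\qquad \dot y=Q_0(t,\xi)+\sum_{i=1}^l u_iQ_i(t,\xi),\qquad |u_i|\le1. \tag{2.6}$$

Here $\xi\in\mathbb R^l$, and the $Q_i$ are $\mathbb R^d$-valued quadratic forms in $\xi$ whose coefficients are real polynomials in $t$. The output is $y$, and the reference control $u^0=0$ generates the trajectory $\xi=0$, $y=0$.

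THEOREM 2.1. *Let $C(t)$, $0\le t\le1$, be closed convex cones in $\mathbb R^d$, each with nonempty interior. The following are equivalent.*

(a) *The family $C(t)$ is lower semicontinuous.*

(b) *For some system* (2.1), *reference trajectory and output, $K(t)=C(t)$ for all $t\in[0,1]$.*

(c) *This holds for a real polynomial system $\dot x=a_0(x)+ua_1(x)$ with a scalar control, $|u|\le1$ and $u^0=0$.*

(d) *This holds for a system* (2.6) *with $l=14d+59$.*

Clearly (c) and (d) each imply (b). By (2.3), a variation of order $h$ at $x(t)$ is of order $h$ at all nearby $x(t')$, and its vector (2.4) is continuous in $t'$. Taking nonnegative combinations and limits shows that (b) implies (a). The remaining implications are contained in Theorems 5.1 and 6.1. From now on $C(t)$ is a fixed lower semicontinuous family of closed convex cones with nonempty interior.

*Remark.* If the cones merely have a common linear span, we can apply the theorem inside that span. Thus every closed convex cone occurs as a constant family. Some such hypothesis is needed, for a ray which turns continuously but nowhere differentiably contains no nonzero smooth curve (2.4).

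**3. Generating the cones by matrix products.** The first step is to obtain all the $C(t)$ from a single set of lattice points.

LEMMA 3.1. *There is a polynomial curve $e(t)$ such that $C(t)$ contains the ball of radius $2$ about $e(t)$ for each $t\in[0,1]$. Given any such curve, define $P(t):\mathbb R^{d+3}\to\mathbb R^d$ by*

$$P(t)(\tau,c_0,c_1,c_2)=\tau+(c_0+c_1t+c_2t^2)e(t),$$

*and let*

$$\Gamma=\{g\in\mathbb Z^{d+3}:P(t)g\in C(t)\text{ for all }t\in[0,1]\}.$$

*Then $P(t)\Gamma$ generates $C(t)$ for each $t\in[0,1]$.*

*Proof.* An interior point $\tau$ of $C(t)$ is interior to a simplex with vertices in $C(t)$. For $t'$ near $t$ these vertices are near $C(t')$, so $C(t')$ contains a fixed neighborhood of $\tau$. Hence the set $\{(t,\tau):\tau\in\operatorname{int}C(t)\}$ is open in $[0,1]\times\mathbb R^d$. Its fibers are convex and nonempty, so a partition of unity gives a continuous curve whose graph lies in it. Approximating this curve by a polynomial and multiplying by a large constant gives $e(t)$.

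Fix $t$ and an integer vector $\tau\in\operatorname{int}C(t)$. Choose $\delta>0$ such that $\tau\in C(t')$ for $|t'-t|\le\delta$, and an integer $k>|\tau|$. Given $0<\varepsilon<1$, Dirichlet's approximation theorem provides integers $a\ge2/\delta$ and $a'$ with $|at-a'|<\varepsilon$. Consider

$$\tau+k(at'-a')^2e(t'),$$

which equals $P(t')g$ for an integer vector $g$. If $|t'-t|\le\delta$, both terms lie in $C(t')$. Otherwise $|at'-a'|\ge1$, and the sum lies in $C(t')$ by the choice of $e$. Thus $g\in\Gamma$, and $|P(t)g-\tau|\le k\varepsilon^2|e(t)|$. Since $\varepsilon$ is arbitrary and such vectors $\tau$ generate $C(t)$, the lemma follows. Q.E.D.

The set $\Gamma$ need not have a finite description. We now store it in one real number.

LEMMA 3.2. *Let $n=2d+10$. There exist $2d+7$ matrices $A_\sigma$ of size $n\times n$, a vector $b\in\mathbb R^n$ and a polynomial $d\times n$ matrix $G(t)$ such that, for each $t\in[0,1]$, the vectors*

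$$G(t)A_{\sigma_j}\cdots A_{\sigma_1}b,\qquad j\ge0, \tag{3.1}$$

*lie in the interior of $C(t)$ and generate $C(t)$. We may assume that $\|A_\sigma\|\le1/2$, and that $\|G(t)\|\le1$ for $-1\le t\le2$.*

*Proof.* Put $D=d+3$ and $\beta=3D+1$. We use the letters $\sigma=-D,\dots,D$ to describe walks in $\mathbb Z^D$ starting at the origin. The letter $\pm i$ adds $\pm1$ to the $i$th coordinate, and the letter $0$ is a pause.

Enumerate $\Gamma$ and form an infinite word $\sigma_1^*\sigma_2^*\cdots$ as follows. Walk without pausing to the next point of $\Gamma$. If the next letter to be written is the $j$th, write $j+1$ zeros. Then repeat. Thus pauses occur only at points of $\Gamma$. Let

$$\theta=\sum_{i\ge1}\sigma_i^*\beta^{-i}.$$

Now let $\sigma_1\cdots\sigma_j$ be any finite word, and let $g$ be the endpoint of its walk. Put $g'=g$ if the word ends in a pause, and $g'=0$ otherwise. Also put

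$$r=\beta^j\theta-\sum_{i=1}^j\sigma_i\beta^{j-i}.$$

Appending $\sigma$ replaces $r$ by $\beta r-\sigma$. It therefore acts by a linear map $A_\sigma$ on

$$(1,\ g,\ g',\ 2^j,\ 2^jr,\ 2^jr^2)\in\mathbb R^n.$$

Let $b=(1,0,0,1,\theta,\theta^2)$ be the vector of the empty word. With $c=3\max_{[0,1]}\|P(t)\|$, define $G(t)$ so that (3.1) equals

$$P(t)g'+(1+c\,2^jr^2)e(t). \tag{3.2}$$

If the word is an initial segment of the infinite word, then $g'\in\Gamma$, so (3.2) is interior to $C(t)$. In this case $|r|\le D/(\beta-1)=1/3$.

If it is not, then $|r|\ge2/3$ at the first letter where the two words disagree. This inequality persists, because $2\beta/3-D\ge2/3$. Since $|g'|\le j$, we get $c\,2^jr^2\ge|P(t)g'|$, and again (3.2) is interior to $C(t)$.

Finally, given $g\in\Gamma$, stop the infinite word at the first zero of the block written for $g$. The next $j$ letters are zeros, so $|r|\le\beta^{-j}$. Hence (3.2) differs from $P(t)g$ by at most $(1+c)|e(t)|$. Apply this to $kg\in\Gamma$, divide by $k$ and let $k\to\infty$. We find that $P(t)g$ belongs to the cone generated by (3.1), which is therefore $C(t)$.

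The norm bounds are obtained by multiplying the $A_\sigma$ and $G$ by small positive constants. Q.E.D.

**4. An auxiliary system with nonnegative controls.** Let

$$X=(w,\phi,z_1,z_2,z_3)\in\mathbb R\times\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R^d.$$

We construct a system

$$\dot X=\sum_{k=1}^N\mu_kv_k,\qquad \dot y=\mu_0e(t)+\sum_{k=1}^N\mu_kL_k(t,X) \tag{4.1}$$

with bounded measurable controls $\mu_0,\dots,\mu_N\ge0$. The $v_k$ are constant vectors and the $L_k$ are quadratic forms in $X$. We call the pair $(v_k,L_k)$ a *move*.

The idea is that $\phi$ travels back and forth between $0$ and $w$. At one end $z_2$ can be changed freely, and at the other end $z_1$. A penalty charged on the way checks that the changes amount to multiplication by one of the $A_\sigma$. The moves and their penalties $\pi_k$ are as follows. To raise or lower a coordinate means that $v_k$ is plus or minus the corresponding unit vector.

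| Type | Direction $v_k$ | Penalty $\pi_k$ |
|---|---|---|
| 1 | raise $\phi$; one move for each $A=A_\sigma$ and one for $A=0$ | $w^2+\lvert z_2-Az_1\rvert^2+\lvert z_3\rvert^2$ |
| 2 | lower $\phi$; one move for $E=G(t)$ and one for $E=0$ | $w^2+\lvert z_1-z_2\rvert^2+\lvert z_3-Ez_1\rvert^2$ |
| 3 | raise or lower one coordinate of $z_2$ or $z_3$ | $\phi^2$ |
| 4 | raise or lower one coordinate of $z_1$ or $z_3$ | $(\phi-w)^2$ |
| 5 | move $z_2$ with velocity $b$ | $0$ |
| 6 | raise or lower $w$; also one move whose direction is minus the sum of all the others | $\lvert X\rvert^2$ |

The number of moves is

$$N=(2d+8)+2+4(n+d)+1+3=14d+54.$$

The $v_k$ span the space of $X$, and their sum is zero. We define

$$L_k=M\pi_k\,e(t),$$

except that for a move of type 4 we add $w^2$ times the $z_3$ component of $v_k$. The constant $M>0$ is fixed in Lemma 4.2.

Given a solution of the first equation of (4.1), its *yield at $t$* is the integral of $\sum_{k\ge1}\mu_kL_k(t,X)$ along it, with the first argument of $L_k$ frozen at $t$. A *polygon* is a finite succession of single moves beginning and ending at $X=0$. Its yield does not depend on the speed at which it is traversed.

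LEMMA 4.1. *For each $t\in[0,1]$, the cone generated by the yields at $t$ of all polygons contains $C(t)$.*

*Proof.* Let $z=A_{\sigma_j}\cdots A_{\sigma_1}b$ and $\kappa>0$. Raise $w$ to $1$, and then raise $\phi$ to $1$ using $A=0$. Move $z_2$ to $\kappa b$ by type 5, and $z_1$ to $\kappa b$ by type 4.

For $i=1,\dots,j$, perform the following cycle. Lower $\phi$ to $0$ using $E=0$. Change $z_2$ to $A_{\sigma_i}z_1$ by type 3. Raise $\phi$ to $1$ using $A=A_{\sigma_i}$. Change $z_1$ to $z_2$ by type 4.

Now $z_1=z_2=\kappa z$. Change $z_3$ to $\kappa G(t)z$ by type 4, and lower $\phi$ to $0$ using $E=G(t)$. Return $z_2$ and $z_3$ to zero by type 3. Raise $\phi$ to $1$ using $A=0$, and return $z_1$ to zero by type 4. Lower $\phi$ to $0$ using $E=0$, and finally lower $w$ to $0$.

The penalty equals $w^2$ while $w$ or $\phi$ is moving, and vanishes at all other times. The yield is therefore $\kappa G(t)z$ plus a vector independent of $\kappa$. Divide by $\kappa$, let $\kappa\to\infty$, and apply Lemma 3.2. Q.E.D.

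For the opposite inclusion we must deal with arbitrary solutions of (4.1). These may use several moves at once, and may make errors which later multiplications propagate. We also need to know that a solution which turns only a few times can exploit only short products. Let

$$\chi=\sum_{\text{type 1}}\mu_k-\sum_{\text{type 2}}\mu_k .$$

For $0\le J\le\infty$, let $Z_J\subset\mathbb R^n$ be the cone generated by the products $A_{\sigma_j}\cdots A_{\sigma_1}b$ with $j\le J$.

LEMMA 4.2. *There are constants $M$ and $c$ with the following property. Let $\eta$ be a unit row vector, $1\le J\le\infty$ and $I=[t^1,t^2]\subset[-1,2]$. Assume that*

$$\eta e(t)\ge1,\qquad \eta G(t)z\ge0\qquad\text{for }t\in I,\ z\in Z_J. \tag{4.2}$$

*Consider a solution of* (4.1) *on $I$ starting at $X=0$, $y=0$. If $J<\infty$, assume that $I$ can be cut into $J$ consecutive intervals, on each of which $\chi$ is either nonnegative or nonpositive. Then*

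$$\eta y(t^2)\ge-c|X(t^2)|^3. \tag{4.3}$$

*Proof.* Let $\rho_j(z)$ be the distance from $z$ to $Z_j$. This function is positively homogeneous, has Lipschitz constant $1$, and is nonincreasing in $j$. Since $b\in Z_j$, it is also nonincreasing in the direction $b$. If $A$ is $0$ or one of the $A_\sigma$, then $AZ_{j-1}\subset Z_j$ and $\|A\|\le1/2$. Hence

$$2\rho_j(Az)\le\rho_{j-1}(z), \tag{4.4}$$

where $\infty-1=\infty$. From (4.2) and $\|G(t)\|\le1$ we also have

$$-\eta G(t)z\le\rho_j(z)\qquad\text{for }j\le J,\ t\in I. \tag{4.5}$$

Let $\psi(\phi)$ equal $3\phi^2-2\phi^3$ on $[0,1]$, $0$ to the left of this interval and $1$ to the right. Then

$$0\le\psi'\le3/2,\qquad 0\le\psi\le3\phi^2,\qquad 0\le1-\psi\le3(\phi-1)^2.$$

On the hyperplane $w=1$ define

$$S_{j,j'}=\psi(\phi)\big(2\rho_j(z_2)+\eta z_3\big)+\big(1-\psi(\phi)\big)\rho_{j'}(z_1). \tag{4.6}$$

Extend this by $S_{j,j'}(X)=w^3S_{j,j'}(X/w)$ for $w\ne0$, and by zero for $w=0$. On each of the half spaces $w>0$ and $w<0$, the extension has the form

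$$w^2\big(\psi(\phi/w)\Phi_1+(1-\psi(\phi/w))\Phi_0\big).$$

Here $\Phi_0$ and $\Phi_1$ are functions of $(z_1,z_2,z_3)$ which vanish at the origin and have Lipschitz constant at most $3$. Since $\psi'(\phi/w)=0$ unless $|\phi|\le|w|$, the extension is locally Lipschitz, and

$$|S_{j,j'}|\le c|X|^3,\qquad |\nabla S_{j,j'}|\le c|X|^2\quad\text{a.e.}, \tag{4.7}$$

with $c$ independent of $\eta$, $j$ and $j'$.

We now examine the inequality

$$\nabla S_{j,j'}(X)\,v_k\le\eta L_k(t,X),\qquad t\in I, \tag{4.8}$$

at points of differentiability with $w\neq 0$. For type 6 it follows from (4.2) and (4.7), once $M\ge c\max|v_k|$. We fix such an $M$ with $M\ge6$.

The other moves leave $w$ unchanged. For them, each side of (4.8) equals $w^2$ times its value at $X/w$, whatever the sign of $w$. So we may take $w=1$.

For type 3, the left side is at most $2\psi\le6\phi^2$. For a move of type 4 in $z_1$, it is at most $1-\psi\le3(\phi-1)^2$. For a move of type 4 in the $i$th coordinate of $z_3$, it is

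$$\pm\psi\eta_i\le\pm\eta_i+3(\phi-1)^2.$$

For type 5, it is nonpositive. Thus (4.8) holds for types 3 through 6, for all $j$ and $j'$.

For type 1 we take $j'=j-1$. By (4.4) the left side is

$$\psi'\cdot\big(2\rho_j(z_2)-\rho_{j-1}(z_1)+\eta z_3\big)\le\tfrac32\big(2|z_2-Az_1|+|z_3|\big)\le3\pi_k.$$

For type 2 we take $j'=j\le J$. By (4.5), $-\eta z_3\le|z_3-Ez_1|+\rho_j(z_1)$ for either value of $E$. So the left side is

$$\psi'\cdot\big(\rho_j(z_1)-2\rho_j(z_2)-\eta z_3\big)\le\tfrac32\big(2|z_1-z_2|+|z_3-Ez_1|\big)\le3\pi_k.$$

Suppose now that $\chi\ge0$, and take $S=S_{j,j-1}$. The moves of types 1 and 2 together contribute $\chi\,\partial S/\partial\phi$ to $\nabla S\sum\mu_kv_k$. Since $0\le\chi\le\sum_{\text{type 1}}\mu_k$ and $\eta L_k\ge0$ for both types, this contribution is at most $\sum_{\text{types 1, 2}}\mu_k\eta L_k$. If $\chi\le0$, the same reasoning applies to $S=S_{j,j}$. In either case

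$$\nabla S(X)\sum_{k\ge1}\mu_kv_k\le\sum_{k\ge1}\mu_k\,\eta L_k(t,X)\qquad\text{for a.e. }X. \tag{4.9}$$

Because $S$ vanishes on $w=0$, we are free to use different values of $j$ in the two half spaces.

On an interval where $\chi$ has the appropriate sign, (4.9) implies that the increment of $S(X(t))$ is at most that of $\eta y(t)$. To see this, mollify (4.9) in $X$, integrate along the solution, pass to the limit, and recall that $\mu_0\eta e\ge0$.

If $J=\infty$, we use $S_{\infty,\infty}$ throughout, and (4.3) follows from (4.7). If $J<\infty$, on the $i$th interval we take $j=i$ for $w>0$ and $j=J+1-i$ for $w<0$, with $j'=j-1$ or $j'=j$ according to the sign of $\chi$.

When we pass to the next interval, neither index decreases on $w>0$, so (4.6) does not increase there. On $w<0$ neither index increases, so (4.6) does not decrease, but it is multiplied by $w^3<0$. Therefore $S$ can only jump downward. Adding the increments and using (4.7) gives (4.3). Q.E.D.

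It remains to produce the $\mu_k$ from an ordinary control. Consider a system with state $(t,\xi,y)$ and output $y$, whose control set $\Omega$ is convex with $0$ in its interior. Suppose $u^0=0$ generates the trajectory $(t,0,0)$. We say that the system *drives* (4.1) if the following two conditions hold.

(i) Each $\dot\xi_i$ is a polynomial in $u$ and $\xi_1,\dots,\xi_{i-1}$.

(ii) The equations (4.1) hold along all trajectories, with $X$ a linear function of $\xi$ and the $\mu_k$ polynomials in $(\xi,u)$. These polynomials are nonnegative for $u\in\Omega$, and $\mu_0(0,0)=0$.

For such a system $\partial\dot y/\partial x$ vanishes along the reference trajectory. So (2.4) is simply the $y$ component of the $h$th derivative of the variation.

LEMMA 4.3. *If a system drives* (4.1), *then $K(t)\subset C(t)$ for all $t\in[0,1]$.*

*Proof.* Let (2.2) be of order $h$ at $x(t)$, and let $\tau$ be its vector (2.4). The factor $\gamma^0(q_1(s))$ moves along the reference trajectory. The middle factors apply an admissible control on an interval $I_s$, all of whose points are within $O(s)$ of $t$. They lead to the point $\gamma^0(-q_2(s))\alpha(s)x(t)$. Since $\gamma^0(-q_2(s))$ preserves the reference trajectory and has Jacobian within $O(s)$ of the identity, at this point

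$$\xi=O(s^h),\qquad y=s^h\tau/h!+O(s^{h+1}). \tag{4.10}$$

Replace each $u^i$ by $1-s^h$ times its Taylor polynomial of degree $h$ at $t$. On $I_s$ the new control equals $(1-s^h)u^i+s^hO(s)$, so it lies in $\Omega$ for small $s$. We have changed the control by $O(s^h)$ for a time $O(s)$, and so (4.10) remains true.

By (i) and (ii), $\chi$ is now piecewise polynomial in time, with degrees and number of pieces bounded independently of $s$. Hence there is a finite $J$, independent of $s$, for which the sign hypothesis of Lemma 4.2 holds.

Let $\eta$ be any unit row vector which is nonnegative on $C(t)$. Then $\eta e(t)\ge2$. Moreover $\eta$ is strictly positive on the finitely many vectors (3.1) with $j\le J$, because they are interior to $C(t)$. By continuity, (4.2) holds on $I_s$ for small $s$. From (4.3) and (4.10) we obtain $\eta\tau\ge0$. The separation theorem now gives $\tau\in C(t)$. Q.E.D.

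The bound on $J$ is essential here. The cones at times arbitrarily close to $t$ may be much larger than $C(t)$, but a variation with a fixed number of pieces cannot carry out the long products needed to reach them.

**5. Realization with a scalar control.** As in [15, Example 4.2], to *prolong* a system is to make its control a state variable, whose derivative is the new control.

THEOREM 5.1. *Let $C(t)$ be a lower semicontinuous family of closed convex cones with nonempty interior. There is a real polynomial system $\dot x=a_0(x)+ua_1(x)$ with $u^0=0$ such that $K(t)=C(t)$ on $[0,1]$ whenever $\Omega$ is an interval with $0$ in its interior. The same holds after any number of prolongations, with the new control ranging over any such interval.*

Consider the chain of integrators

$$\dot\zeta_1=u,\quad \dot\zeta_2=\zeta_1,\quad\dots,\quad\dot\zeta_m=\zeta_{m-1},\qquad m=N+3. \tag{5.1}$$

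Replacing $u(t)$ by $au(t/s)$ multiplies $\zeta_i$ by $as^i$. A polynomial has *bidegree* $(\delta,W)$ if this substitution multiplies it by $a^\delta s^W$. The next lemma allows one control to select any single move.

LEMMA 5.2. *There are nonnegative polynomials $\mu_1(\zeta),\dots,\mu_N(\zeta)$ of a common bidegree $(\delta,W)$, $\delta>0$, and piecewise constant controls $\omega_1,\dots,\omega_N$ steering* (5.1) *from $0$ to $0$, such that along the trajectory of $\omega_k$*

$$\int\mu_k\,dt=1,\qquad \mu_j\equiv0\quad\text{for }j\ne k.$$

*Proof.* Any two states of (5.1) can be joined by a control which is constant on each of $m+1$ unit intervals. The control with values $(-1)^i\binom mi$, $0\le i\le m$, has no effect on the endpoint, because an $m$th difference annihilates polynomials of degree less than $m$. By adding a large multiple of it, we can make all the values nonzero.

Let $\omega_k$ steer $0$, using nonzero values, to the point where $\zeta_{k+1}=\zeta_{k+3}=1$ and the other coordinates vanish. Let it then coast with $u=0$ for unit time, and return to $0$ using nonzero values.

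Each arc of constant control is a polynomial curve $\zeta(t)$. Associate with it the Zariski closure in $\mathbb C^m$ of the set of points $(as^i\zeta_i(t))_{i\le m}$, where $a$, $s$ and $t$ vary. This is an irreducible variety of dimension at most three. Since it is invariant under the scalings and under complex conjugation, its ideal is spanned by real polynomials each having a bidegree.

Let $Y_k$ be the variety of the coasting arc of $\omega_k$. On this arc

$$\zeta_1=\dots=\zeta_k=0,\qquad(\zeta_{k+1},\zeta_{k+2},\zeta_{k+3})=(1,\ t,\ 1+t^2/2).$$

The scalings vary $\zeta_{k+1}$ and $\zeta_{k+2}$ independently, while the invariant $\zeta_{k+1}\zeta_{k+3}/\zeta_{k+2}^2$ varies with $t$. So $Y_k$ has dimension three.

Let $Y$ be the variety of any other arc of any of the controls. The number of initial coordinates which vanish identically on $Y$ is either $0$ or some $j\ne k$. Hence $Y\ne Y_k$. By irreducibility and dimension, $Y$ does not contain $Y_k$ (see [10, Chap. I, § 1]). We can therefore choose a real polynomial, having a bidegree, which vanishes on $Y$ but not on $Y_k$. Let $\Pi_k$ be the product of these polynomials over all the other arcs. It vanishes on each of those arcs, and not identically on the coasting arc of $\omega_k$.

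Neither $\zeta_{m-1}$ nor $\zeta_m$ vanishes identically on a coasting arc. Their bidegrees $(1,m-1)$ and $(1,m)$ form a basis of $\mathbb Z^2$. Multiplying by suitable powers of them, we can give all the $\Pi_k$ the same bidegree, with positive first entry. Now take $\mu_k$ to be the appropriate positive multiple of $\Pi_k^2$. Q.E.D.

*Proof of Theorem* 5.1. Join (5.1) to (4.1), using these $\mu_k(\zeta)$ and $\mu_0=0$. The resulting system and all its prolongations drive (4.1). So $K(t)\subset C(t)$ by Lemma 4.3.

Suppose a piecewise constant control on $[0,T]$ takes all the integrators and $X$ from zero back to zero. We claim that its yield at $t$ belongs to $K(t)$. Multiplying the control by $a>0$ multiplies $X$ by $a^\delta$ and the yield by $a^{3\delta}$, so we may assume that the control is admissible.

Form a variation (2.2) by going back along the reference trajectory for time $Ts$, and then applying this control with all its durations multiplied by $s$. After $j\ge0$ prolongations, this multiplies $X$ by $s^{W+j\delta+1}$. Put $h=3(W+j\delta+1)$. At every $x(t')$ the variation changes only $y$, and it does so by $s^h$ times the yield at $t'$, plus $O(s^{h+1})$. It is thus of order $h$, and the claim follows.

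A copy of $\omega_k$, suitably dilated in time, executes the $k$th move through any prescribed distance. Every polygon is therefore traced by a piecewise constant control. For the unprolonged system, Lemma 4.1 now gives $C(t)\subset K(t)$.

For $j$ prolongations, take the control which traces a given polygon, extend it by zero, and convolve it $j$ times with $\varepsilon^{-1}$ times the indicator function of $[0,\varepsilon]$. The $j$th derivative of the result is piecewise constant, and it returns all $m+j$ integrators to zero. As $\varepsilon\to0$, the final value $X_\varepsilon$ of $X$ tends to zero and the yield tends to that of the polygon.

The controls $\omega_k$, smoothed in the same way, displace $X$ by vectors tending to the $v_k$. Since the $v_k$ span and have sum zero, the convex hull of these displacements contains a fixed ball about the origin for small $\varepsilon$. So $-X_\varepsilon$ is a nonnegative combination of them with coefficients $O(|X_\varepsilon|)$. Appending the corresponding dilated copies returns $X$ exactly to zero, and changes the yield by an amount tending to zero. As $K(t)$ is closed, it again contains the yield of every polygon. Q.E.D.

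**6. Realization with vector controls.** The variations just constructed have a large order. With several controls the order can be brought down to three.

THEOREM 6.1. *Let $C(t)\subset\mathbb R^d$ be a lower semicontinuous family of closed convex cones with nonempty interior, and let $e(t)$ be as in Lemma* 3.1. *There is a system* (2.6) *with $l=14d+59$ which has the following properties.*

(a) *$K(t)=C(t)$ on $[0,1]$, and this cone is already generated by the variations of order three.*

(b) *$Q_0(t,\xi)=R(t,\xi)e(t)$, where $R$ is a positive definite quadratic form in $\xi$.*

(c) *The control $u^0=0$ minimizes $-\nu y(1)$ among all measurable admissible controls with $\xi(1)=0$ if and only if* (2.5) *holds for all $t\in[0,1]$.*

*If $C(t)$ and $e(t)$ are constant, the $Q_i$ can be taken independent of $t$.*

To interpret (b), write (2.6) as $\dot x=a_0+\sum u_ia_i$ and take the adjoint variable $\lambda=(0,0,\nu)$. The linear necessary conditions hold, and the brackets $[a_i,a_j]$ vanish along the trajectory. The matrix of the GLC [15, (6.3)] is

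$$-\lambda[a_i,[a_0,a_j]]=\nu e(t)\,\frac{\partial^2R}{\partial\xi_i\partial\xi_j}.$$

So the GLC holds strictly whenever $\nu e(t)<0$, and in particular for every $\nu\ne0$ satisfying (2.5). The quadratic test sees only a half space of multipliers. By (c), the HMP sees everything.

COROLLARY 6.2. *Let $\mathcal T\subset[0,1]$ be closed. There is a system* (2.6) *with $d=1$ and $73$ controls for which $u^0=0$ is a normal extremal of the problem of minimizing $y(1)$ subject to $\xi(1)=0$. The GLC holds strictly on all of $[0,1]$, and the inequality of the HMP holds at $t$ if and only if $t\in\mathcal T$.*

Here normal means, as in [15], that the constant and linear conditions determine $\lambda$ up to a factor.

For the second corollary, let $\mathcal D_l$ be the set of all tuples $(R_0,\dots,R_l)$ of real quadratic forms on $\mathbb R^l$ such that

$$\int_0^1\Big(R_0(\xi)+\sum_{i=1}^lu_iR_i(\xi)\Big)dt\ge0 \tag{6.1}$$

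whenever $\dot\xi=u$, $|u_i|\le1$ and $\xi(0)=\xi(1)=0$. This is the condition of Legendre type of [7], [8] for the cube.

It is also the test of order three for the corresponding system (2.6), with $\nu=-1$. Indeed, piecewise linear closed curves are dense among the curves in (6.1), and on being scaled they give variations of order three. Conversely, by scaling and closing up a curve with a straight segment, (6.1) implies $y\ge-c|\xi|^3$ on all trajectories from the origin. The set $\mathcal D_l$ is a closed convex cone in a finite dimensional space.

COROLLARY 6.3. *Let $\Lambda\subset\mathbb R^d$ be a closed convex cone containing no line. Then $\Lambda$ is linearly isomorphic to the intersection of $\mathcal D_{14d+59}$ with a subspace. In particular, every compact convex plane set is affinely equivalent to a plane section of the single cone $\mathcal D_{101}$.*

Thus $\mathcal D_{101}$ is neither semialgebraic nor subanalytic, for it has compact plane sections with infinitely many corners. Convex sets with a universal property of this kind were constructed for the purpose by Grząślewicz [9]. Here one appears as a known necessary condition.

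*Proof.* We first prove Theorem 6.1. The moves will use $N$ of the controls. Five more serve to make $R$ positive definite without spoiling the polygons. Consider the points of the cube $[-1,1]^5$

$$\begin{aligned}
U_0&=(-1,-1,-1,-1,-1),& U_1&=(-1,-1,1,1,1),& U_2&=(1,-1,-1,1,1),\\
U_3&=(1,1,-1,-1,1),& U_4&=(0,1,1,-1,-1),& U_5&=(0,1,1,1,-1).
\end{aligned}$$

Their sum is zero, so they are the sides of a closed hexagon. Its vertices are $0$ and the points $B_j=U_0+\dots+U_{j-1}$, $1\le j\le5$, namely

$$(-1,-1,-1,-1,-1),\quad(-2,-2,0,0,0),\quad(-1,-3,-1,1,1),\quad(0,-2,-2,0,2),\quad(0,-1,-1,-1,1).$$

These five vectors are linearly independent. Let $\ell_1,\dots,\ell_5$ be the dual basis. Then $\ell_j$ vanishes on the hexagon except on the sides $U_{j-1}$ and $U_j$, and both of these have $j$th entry $-1$.

Write $\xi=(\xi',\xi'')\in\mathbb R^N\times\mathbb R^5$ and $u=(u',u'')$. Define $\dot y$ by (4.1), with

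$$X=\sum_{k=1}^N\xi'_kv_k,\qquad \mu_k=1+u'_k\quad(k\ge1),\qquad \mu_0=\sum_{j=1}^5(1+u''_j)\big(|\xi'|^2+\ell_j(\xi'')^2\big).$$

This is a system (2.6) with $l=N+5$. Since $\sum v_k=0$, it drives (4.1). Hence $K(t)\subset C(t)$.

The additional terms in the moves of type 4 cancel in pairs in $\sum L_k$. So (b) holds with

$$R=M\sum\pi_k+5|\xi'|^2+\sum\ell_j(\xi'')^2.$$

Given a polygon, execute each of its moves by setting $u'_k=0$ for that move and $u'_j=-1$ for the others. At the end $X=0$. Return $\xi'$ to zero along a straight segment, on which $X$ remains zero. Let $T$ be the time taken so far, and during this time hold $u''=U_0$. Then put $u'=0$ and apply $u''=U_1,\dots,U_5$, each for time $T$.

This brings $\xi$ back to zero. By the property of the hexagon, $\mu_0=0$ throughout, and the yield is that of the polygon. Multiply all durations by $s$, and begin with $\gamma^0(-6Ts)$. At every $x(t')$ the resulting variation changes only $y$, by $s^3$ times the yield at $t'$, plus $O(s^4)$. Lemma 4.1 now proves (a).

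Suppose $\nu\ne0$ satisfies (2.5) for all $t$. Then $\eta=-\nu/|\nu|$ satisfies (4.2) on $[0,1]$ with $J=\infty$. By Lemma 4.2, $-\nu y(1)\ge0$ whenever $\xi(1)=0$. If instead (2.5) fails, then by lower semicontinuity it fails at some $t\in(0,1)$. One of the variations just constructed then gives $\xi(1)=0$ and $-\nu y(1)<0$. This proves (c).

If $C$ and $e$ are constant, we may replace $G(t)$ by $G(0)$ in Lemma 3.2. The whole construction is then independent of $t$.

For Corollary 6.2, take $C(t)=[0,\infty)$ for $t\in\mathcal T$ and $C(t)=\mathbb R$ otherwise, with $e=2$ and $\nu=-1$. This family is lower semicontinuous because $\mathcal T$ is closed. The extremal is normal because $a_0,\dots,a_l$ span a hyperplane.

For Corollary 6.3, regard $\Lambda$ as a set of row vectors and let

$$C=\{\tau:\eta\tau\ge0\text{ for all }\eta\in\Lambda\}.$$

This cone has nonempty interior, since $\Lambda$ contains no line. Apply the theorem to the constant family $C$. By (c) and the bipolar theorem, the inverse image of $\mathcal D_l$ under $\eta\mapsto(\eta Q_0,\dots,\eta Q_l)$ is exactly $\Lambda$. The kernel of this map is a subspace contained in $\Lambda$, so it is zero. For the last assertion, let $\Lambda\subset\mathbb R^3$ be the cone over the given plane set. Q.E.D.

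*Example* 6.1. Let $\vartheta(t)$ be continuous and nowhere differentiable, and let

$$C(t)=\{\tau\in\mathbb R^2:\tau_1\cos\vartheta(t)+\tau_2\sin\vartheta(t)\ge0\}.$$

We obtain a polynomial system for which (2.5) selects exactly one ray of multipliers at each instant, and this ray turns nowhere differentiably. Every individual test (2.4) is a smooth function of time, but their combined effect has no such regularity.

**7. Conclusion.** We have determined the families of cones with nonempty interior which the HMP can produce. Lower semicontinuity, which is built into Krener's definition of order, is their only general property. For scalar controls this remains so on arbitrarily small control intervals and after any number of prolongations. For vector controls in a cube it is already so at order three, in systems where the GLC is strict and the HMP is sufficient as well as necessary in the sense of Theorem 6.1(c). Useful families of higher order tests can still be found, but Corollary 6.3 shows that finitely many analytic inequalities cannot in general express even all those of order three.

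Three questions are left open. We have not characterized the families of cones with empty interior and varying span. We do not know the least number of controls for which $\mathcal D_l$ has every compact convex plane set as a section. Finally, the construction of order three uses the faces of the cube to switch moves off, and we do not know whether it has an analogue when $\Omega$ is a Euclidean ball.
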